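# A Short Proof of the Hazard Rate Bound for the Secretary Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An employer sees $n$ candidates with independent, identically distributed positive values. She rejects the first $k$ and hires the next candidate who beats them all, or the last candidate if nobody does. Mahdian, McAfee, and Pennock showed that, when the distribution has a non-decreasing hazard rate, the expected value of the hire is maximized by some $k$ no larger than $(n-1)/H_{n-1}-1$, rounded up to an integer. Here $H_j$ is the $j$th harmonic number. We give a short, self-contained proof of this theorem. After a change of units, the hazard rate condition bounds the expected maximum of $j$ values by $H_j$, and a one-line induction turns this into a bound on the payoff. The proof allows unbounded values, and it holds with equality for the exponential distribution.

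## 1 Introduction

In the secretary problem, $n$ candidates are interviewed one at a time, and each must be hired or dismissed on the spot. The classical solution [3, 4] uses the first $k$ interviews only to fix an *aspiration level*, the best value among them, and then hires the first candidate above that level. To maximize the chance of hiring the very best candidate, one takes $k$ close to $n/e$. If the employer cares instead about the expected value of the hire, the best $k$ depends on the distribution of values and can be much smaller. For uniform values, Bearden [1] found that it is about $\sqrt n$.

Mahdian, McAfee, and Pennock [5] proved that fewer than $n/\ln n$ observations are needed whenever the hazard rate is non-decreasing, and that the exponential distribution is the worst case. Theirs is the only proof of this result that we know. It writes the payoff as a double integral, passes to the quantile function, and integrates by parts twice. The gain from one more observation then becomes an integral against a certain polynomial. The proof ends by determining the sign pattern of this polynomial, establishing an integral inequality for functions with that pattern, and integrating the polynomial.

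In this paper we prove the theorem without computing the payoff for a general distribution. The payoffs obey a one-step recurrence with non-negative coefficients, in which the distribution appears only through its expected maxima. In suitable units, these maxima are at most those of the exponential distribution. The payoffs are therefore at most the exponential ones, which is enough. No quantile function, auxiliary polynomial, or integral inequality is needed, and tightness comes from the same calculation.

The ingredients have precedents. The recurrence is the usual backward recursion for secretary problems, as in Lindley [4]. The monotone quantity we use is the expected gap between the two highest values, familiar in auction theory as the winner's rent [6]. It is known to decrease with the number of values under the hazard rate condition; see Tsirelson [7]. We prove both facts in the form we need. Closest in method are Blanc, Borthagaray, Kohen, and Mereb [2], who express the payoff through expected maxima, note the invariance under changes of units, and work out the exponential case. They obtain a bound of about $n/e$ for exchangeable values by comparing each increment of the expected maximum with the increment at the cutoff. A similar comparison at a single point underlies the integral inequality in [5]. Our contribution is to make this comparison against the harmonic numbers and to insert it directly into the recurrence.

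## 2 The Model

There are $n\ge 2$ candidates. Their values $v_1,\dots,v_n$ are drawn independently from a distribution $F$ on $[0,\infty)$ with density $f$, so ties have probability zero. We assume the *monotone hazard rate condition*: the function
$$h(y)=\frac{f(y)}{1-F(y)}$$
is non-decreasing on $\{y:F(y)<1\}$. If $0<F(y_0)<1$, then $h(y_0)>0$, since otherwise $f$ would vanish on $[0,y_0]$. Moreover $1-F\le f/h(y_0)$ beyond $y_0$, so $F$ has a finite mean. The proof in [5] also takes the values to be bounded, with a remark that this can be relaxed. We do not make that assumption.

For $0\le k\le n-1$, the *aspiration strategy* with sample size $k$ rejects the first $k$ candidates and hires the first later candidate who is better than all of them. If there is none, it hires candidate $n$. For $k=0$ it hires candidate 1. As in [5], its payoff $\pi_k$ is the expected value of the candidate hired. The *optimal sample size* is the smallest $k$ that maximizes $\pi_k$.

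We write
$$M_j=\max(v_1,\dots,v_j),\qquad \mu_j=\mathbb E[M_j],\qquad H_j=\sum_{i=1}^j\frac1i,\qquad s=\frac{n-1}{H_{n-1}}.$$

## 3 Main Result

We show that the $m$th observation does not raise the payoff once $m\ge s$.

**Theorem 1** (Mahdian, McAfee, and Pennock [5])**.** *Let $F$ satisfy the monotone hazard rate condition. Then $\pi_m\le\pi_{m-1}$ for every integer $m$ with $s\le m\le n-1$. Consequently, the optimal sample size is at most*
$$\left\lceil \frac{n-1}{\sum_{i=1}^{n-1}\frac1i}-1\right\rceil .$$

The bound is printed in [5] without the ceiling. What is proved there is exactly the first assertion above, and we will see that the rounding cannot be omitted.

*Proof.* Let $1\le j\le n-1$, and consider the strategy with sample size $j-1$. If candidate $j$ is the best of the first $j$, this strategy receives $M_j$. Otherwise it hires the same candidate as the strategy with sample size $j$, whose reward is a function of $(M_j,v_{j+1},\dots,v_n)$. By symmetry, the event that candidate $j$ is the best of the first $j$ has probability $1/j$ and is independent of this vector. Hence
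$$\pi_{j-1}=\frac1j\,\mu_j+\Big(1-\frac1j\Big)\pi_j. \tag{1}$$

Next, $\mu_j=\int_0^\infty(1-F^j)\,dy$, and $M_j$ has density $jF^{j-1}f$. So for $2\le j\le n$,
$$d_j:=j(\mu_j-\mu_{j-1})=\int_0^\infty jF^{j-1}(1-F)\,dy=\mathbb E\left[\frac1{h(M_j)}\right].$$
Since $M_j$ is non-decreasing in $j$, the hazard rate condition gives
$$d_2\ge d_3\ge\dots\ge d_n>0. \tag{2}$$

Now fix $m$ with $1\le m\le n-1$. A change of units $x\mapsto ax+b$ with $a>0$, applied to all the $\mu_j$ and $\pi_j$, preserves (1), (2), and the order of the payoffs. We may therefore assume that $d_{m+1}=1$ and $\mu_m=H_m$. The sequence $\mu_j-H_j$ changes by $(d_j-1)/j$ from index $j-1$ to index $j$. By (2), this change is non-negative for $j\le m$ and non-positive for $j>m$. The sequence is thus largest at $j=m$, where it is zero, and so
$$\mu_j\le H_j\qquad(1\le j\le n). \tag{3}$$

It follows by downward induction on $j$ that
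$$\pi_j\le H_j+1-\frac js\qquad(0\le j\le n-1). \tag{4}$$
Indeed, for $j=n-1$ the last candidate is always hired, so (4) reads $\mu_1\le1$, which is part of (3). If (4) holds for some $j\ge1$, then (1) and (3) give
$$\pi_{j-1}\le\frac{H_j}{j}+\Big(1-\frac1j\Big)\Big(H_j+1-\frac js\Big)=H_{j-1}+1-\frac{j-1}{s}.$$

Finally, take $j=m$ in (1) and (4). Since $\mu_m=H_m$, we get
$$m(\pi_m-\pi_{m-1})=\pi_m-\mu_m\le 1-\frac ms, \tag{5}$$
and the right side is at most zero when $m\ge s$. Thus $\pi_k$ is non-increasing from $k=\lceil s\rceil-1$ onward. ∎

The right side of (5) is negative when $m>s$, so every maximizer of $\pi_k$, and not only the smallest, is at most $s$. As $H_{n-1}\ge\ln n$, every maximizer is less than $n/\ln n$.

The same calculation shows that the theorem is tight for each $n$. For the exponential distribution with mean 1 we have $h=1$, so $d_j=1$ and $\mu_j=H_j$ with no change of units. Then (3), (4), and (5) are equalities. The $m$th observation raises the payoff exactly when $m<s$, and the optimal sample size equals $\lceil s-1\rceil$. For example, when $n=10$ it equals 3, while $s-1\approx2.18$. This is why the ceiling is needed.

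Beyond the finiteness of the mean, the hazard rate condition served only to give (2), and a weaker condition does this as well. Suppose that $F$ has a density and a finite mean, and that its *mean residual life* $r(y)=\mathbb E[v_1-y\mid v_1>y]$ is non-increasing. Let $S_j$ be the second largest of $v_1,\dots,v_j$. The difference $M_j-M_{j-1}$ equals $M_j-S_j$ if candidate $j$ is the best of the first $j$, and is zero otherwise. By symmetry, $d_j=\mathbb E[M_j-S_j]$. Given $S_j=y$, the maximum $M_j$ is distributed as a draw from $F$ conditioned to exceed $y$, so $d_j=\mathbb E[r(S_j)]$. Since $S_j$ is non-decreasing in $j$, (2) holds, and with it the conclusion of Theorem 1.

## References

1. J.N. Bearden. A new secretary problem with rank-based selection and cardinal payoffs. *Journal of Mathematical Psychology*, 50(1):58–59, 2006.
2. P. Blanc, J.P. Borthagaray, D. Kohen, and M. Mereb. Secretary problem with quality-based payoff. arXiv:1605.06478, 2016.
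3. E.B. Dynkin. The optimal choice of the stopping moment for a Markov process. *Dokl. Akad. Nauk SSSR*, 150:238–240, 1963.
4. D.V. Lindley. Dynamic programming and decision theory. *Journal of the Royal Statistical Society, Series C*, 10(1):39–51, 1961.
5. M. Mahdian, R.P. McAfee, and D. Pennock. The secretary problem with a hazard rate condition. In *Internet and Network Economics (WINE 2008)*. Springer, 2008.
6. R.P. McAfee and J. McMillan. Auctions and bidding. *Journal of Economic Literature*, 25(2):699–738, 1987.
7. B. Tsirelson. Expected difference of order statistics in terms of hazard rate. arXiv:1911.06870, 2019.
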